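# Polynomial lower bounds for convex relaxations of quadratic programs with a few negative eigenvalues and of semidefinite cones in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic program with $r$ negative eigenvalues over a compact set defined by convex quadratic constraints can be relaxed to accuracy $\epsilon$ by $\mathcal O(\epsilon^{-r/2})$ convex quadratic programs. We ask whether auxiliary variables can reduce this size to a polynomial in $\log(1/\epsilon)$, as they do for polyhedral approximations of the second-order cone. For relaxations that do not depend on the linear term of the objective, the answer is negative. For each $r\ge1$ we give one instance, with $(r+1)(r+2)$ variables, for which every such linear, convex quadratic or second-order cone relaxation has size at least $\epsilon^{-\max\{r/4,\;r/2-1\}}$, up to logarithmic factors. We also prove that, for all fixed $d\ge3$ and $k<d$, approximating the $d\times d$ semidefinite cone by a lifted system of $k\times k$ matrix inequalities requires $\epsilon^{-\Omega(1)}$ inequalities. For $k=4,5,6$ the exact exponent is $(d-k)/2$. Finally, for every $\eta>0$ we obtain explicit polytopes of fixed dimension with $V$ vertices and extension complexity at least $V^{1-\eta}$. No complexity assumption is used.

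**Keywords** Quadratic programming · Convex relaxation · Semidefinite cone · Extended formulation · Incidence inequality

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 52B05

## 1 Introduction

We study the family of quadratically constrained quadratic programs

$$
f^*(q)=\min\ \{x^TQx+q^Tx:\ x\in\mathcal F\},\tag{1}
$$

where $\mathcal F\subset\mathbb R^n$ is a compact set defined by linear and convex quadratic inequalities, and the symmetric matrix $Q$ has $r$ negative eigenvalues. We regard $\mathcal F$ and $Q$ as fixed and let $q$ vary.

Pardalos and Vavasis [19] proved that problem (1) is NP-hard for $r=1$. Vavasis [23] gave an approximation scheme for linear constraints and fixed $r$, and Del Pia [7] recently obtained one in the Turing model. Luo, Bai, Lim and Peng [18] treated convex quadratic constraints. They partition the $r$ concave directions and use a convex quadratic relaxation on each cell, preferring it to stronger but more expensive relaxations. Their analysis shows that $\mathcal O(\epsilon^{-r/2})$ cells give accuracy $\epsilon$ for all $q$ at once.

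There are reasons to hope for much smaller relaxations of the same kind. Ben-Tal and Nemirovski [3] approximate a second-order cone of fixed dimension by the projection of a polyhedron with $\mathcal O(\log(1/\epsilon))$ facets. Cyclic polytopes on consecutive integers have extended formulations of polylogarithmic size in fixed dimension [4]. When $\mathcal F$ is a polytope, the convex hull of the graph of a quadratic function has an exact second-order cone representation [21]. It is therefore natural to ask whether a few auxiliary variables can replace the partition, and whether any efficiency is lost by avoiding semidefinite constraints of small order.

The known negative results do not answer these questions. Fawzi [9] showed that the cone $\mathbb S^3_+$ has no exact second-order cone representation. Averkov [1] showed that $\mathbb S^d_+$ has no exact representation by matrix inequalities of order less than $d$. Both statements are compatible with approximations of size $\mathcal O(\log(1/\epsilon))$. The lower bounds for approximations in [5,10,22] come from letting $d$ grow. For polytopes of fixed dimension with $V$ vertices, lower bounds of order up to $\sqrt V$ are known for generic or random polytopes [12,16]. Kwan, Sauermann and Zhao [16] reached $V^{1-o(1)}$ in a dimension that grows with $V$. We know of no earlier polynomial lower bound for an explicit family in fixed dimension.

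Our first result is that the partition bound of [18] cannot be improved by much. We construct one instance of (1) for each $r$. For this instance, any $\epsilon$-accurate relaxation that is independent of $q$ and uses linear, convex quadratic or second-order cone constraints has size at least

$$
\epsilon^{-\max\{r/4,\;r/2-1\}}\big/\log^{\mathcal O(1)}(1/\epsilon).
$$

The relaxation may use arbitrary auxiliary variables, real coefficients and disjunctions. In contrast, the same instance has an exact relaxation with one matrix inequality of order $r+2$ and $\mathcal O(r^2)$ linear inequalities. This is a statement about the size of relaxations, not about the time needed to solve (1) for a single $q$.

Our second result concerns $\mathbb S^d_+$ for fixed $d\ge3$. Every lifted $\epsilon$-approximation by matrix inequalities of order $k<d$ has size at least a positive power of $1/\epsilon$. In particular, the theorem of Ben-Tal and Nemirovski has no analogue for $\mathbb S^3_+$. For $k\in\{4,5,6\}$, the lower bound matches, up to logarithmic factors, a construction that has no auxiliary variables.

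Our third result gives explicit polytopes of fixed dimension with extension complexity at least $V^{1-\eta}$, for any prescribed $\eta>0$. They are the convex hulls that arise in integer quadratic programming over a box.

The proofs start from the factorization theorems of Yannakakis [24] and of Gouveia, Parrilo and Thomas [13]. They follow the pattern of Razborov's corruption argument [20], applied to the squared distances between points and hyperplanes. The main new tool is an incidence inequality, Theorem 3.1. Its Fourier ingredient is the classical smoothing property of the Radon transform [17], which is also the idea behind the high–low method of incidence geometry [6,14]. Hatami, Hosseini and Lovett [15] earlier used Fourier analysis of a related low-rank matrix to separate sign rank from discrepancy.

The paper is arranged as follows. In Sect. 2, we define the relaxations, state the main theorems and prove the upper bounds. In Sect. 3, we establish the incidence inequality. In Sect. 4, we derive from it a lower bound for sums of squares of low-rank matrices. In Sect. 5, we complete the proofs of the main theorems. Section 6 lists some open questions.

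## 2 Lifted relaxations and their size

In this section, we describe the relaxations to which our bounds apply, state the results, and construct the relaxations that give the upper bounds.

Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. The phrases "small $\epsilon$" and "large $N$" refer to thresholds that depend only on $r$.

### 2.1 The relaxation model

A linear matrix inequality (LMI) of order $k$ requires a $k\times k$ symmetric matrix, affine in the variables, to be positive semidefinite.

**Definition 2.1** An *$(m,k)$-set* is a finite union of pieces. Each piece is a linear projection of the solution set of finitely many linear equations and at least one LMI. All LMIs have order at most $k$, and their total number over all pieces is at most $m$.

Linear extended formulations correspond to $k=1$. A convex quadratic or second-order cone constraint with $s$ squares can be written, using auxiliary variables, as $s$ LMIs of order two and one linear inequality [2]. Such constraints therefore correspond to $k=2$, with $m$ counting constraints and squares. The pieces may be, for instance, the leaves of a branching tree.

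**Definition 2.2** A set $\mathcal R\subset\mathbb R^n\times\mathbb R$ is an *$\epsilon$-accurate relaxation* of $(\mathcal F,Q)$ if it contains $(x,x^TQx)$ for every $x\in\mathcal F$, and

$$
z+q^Tx\ge f^*(q)-\epsilon\qquad\text{for all }(x,z)\in\mathcal R\text{ and all }\|q\|_\infty\le1 .
$$

To compare with [18], write $x^TQx=x^TQ_+x-\|t\|^2$, where $Q_+\succeq0$ and $t\in\mathbb R^r$ is linear in $x$. Replacing each $t_i^2$ by its secant on a box $[l,u]$ causes an error of at most $\|u-l\|^2/4$ [18, Theorem 3.1]. Hence every fixed pair $(\mathcal F,Q)$ has an $\epsilon$-accurate relaxation that is an $(\mathcal O(\epsilon^{-r/2}),2)$-set.

**Definition 2.3** A set $\mathcal R$ of symmetric $d\times d$ matrices is an *$\epsilon$-approximation of $\mathbb S^d_+$* if

$$
\{X:\operatorname{tr}X=1,\ X\succeq0\}\ \subseteq\ \mathcal R\ \subseteq\ \{X:\operatorname{tr}X=1,\ X\succeq-\epsilon I\}.
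$$

### 2.2 A fixed instance and the main results

Let $e_0,\dots,e_r$ be the unit vectors of $\mathbb R^{r+1}$. Let $G$ consist of the vectors $e_i$ and the vectors $e_i\pm e_j$ with $i<j$. Then $|G|=(r+1)^2$ and $\sum_{g\in G}gg^T=(2r+1)I$. For $x=(\xi,y)\in\mathbb R^{r+1}\times\mathbb R^G$, define

$$
\mathcal F_r=\Big\{x:\ (g^T\xi)^2\le y_g\ \ (g\in G),\quad \sum_{g\in G}y_g\le2r+1\Big\},\qquad x^TQ_rx=-\sum_{i=1}^r\xi_i^2 .\tag{2}
$$

The set $\mathcal F_r$ is compact and satisfies the Slater condition. Its projection onto $\xi$ is the unit ball. The matrix $Q_r$ has exactly $r$ negative eigenvalues.

For $1\le k\le r+1$, put

$$
\gamma(r,k)=\begin{cases}\max\{r/4,\ r/2-1\},&k\le2,\\ \max\{(r-1)/3,\ r/2-1\},&k=3,\\ (r+2-k)/\max\{2,\ k-4\},&k\ge4.\end{cases}
$$

This number is always positive. It equals $(r+2-k)/2$ when $4\le k\le6$.

**Theorem 2.1** *Let $r\ge1$, let $1\le k\le r+1$, and let $\epsilon>0$ be small.*

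(i) *If an $(m,k)$-set is an $\epsilon$-accurate relaxation of $(\mathcal F_r,Q_r)$, then*

$$
m\ \ge\ \epsilon^{-\gamma(r,k)}\big/\log^C(1/\epsilon).\tag{3}
$$

(ii) *If $k\ge2$, there is a convex such relaxation with $m\le C\epsilon^{-(r+2-k)/2}$.*

(iii) *There is a $0$-accurate convex relaxation with one LMI of order $r+2$ and $(r+1)^2+1$ linear inequalities.*

**Theorem 2.2** *Let $d=r+2\ge3$, let $1\le k<d$, and let $\epsilon>0$ be small.*

(i) *If an $(m,k)$-set is an $\epsilon$-approximation of $\mathbb S^d_+$, then (3) holds.*

(ii) *If $k\ge2$, there is a convex such approximation with $m\le C\epsilon^{-(d-k)/2}$ and no auxiliary variables.*

For integers $s\ge2$ and $K\ge3$, let

$$
\Pi_{s,K}=\operatorname{conv}\big\{(\xi,\xi\xi^T):\ \xi\in\{0,\dots,K-1\}^s\big\}.
$$

This polytope has dimension $s(s+3)/2$ and $V=K^s$ vertices.

**Theorem 2.3** *Let $s=r+1\ge2$ be fixed and let $K$ be large. If $\Pi_{s,K}$ is an $(m,2)$-set, in particular if it is a projection of a polyhedron with $m$ facets, then*

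$$
m\ \ge\ K^{\max\{(s-1)/2,\ s-3\}}\big/\log^CK .
$$

Up to logarithmic factors, this bound is $V^{1/4}$ in dimension five and at least $V^{1-3/s}$ in general. Note that linear optimization over $\Pi_{2,K}$ takes time polynomial in $\log K$ and the size of the objective [8].

### 2.3 The upper bounds

Let $2\le k<d$. Let $\mathcal N$ be a $\delta$-net of the unit sphere in the last $d-k+1$ coordinates of $\mathbb R^d$, with $|\mathcal N|\le C\delta^{-(d-k)}$. For $w\in\mathcal N$, let $E_w$ be the $k$-dimensional space spanned by $w$ and the first $k-1$ unit vectors. Every vector of norm at most one is within distance $\delta$ of some $E_w$.

**Lemma 2.1** *Suppose that $4d\delta^2\le1$ and that the quadratic form of $X$ is nonnegative on every $E_w$. Then $X\succeq-4\delta^2(\operatorname{tr}X)I$.*

*Proof* We may assume that the least eigenvalue of $X$ is $-\mu<0$. Let $e$ be a unit eigenvector for it. Some $E_w$ contains a vector $e+e'$ with $e'\perp e$ and $\|e'\|^2\le\delta^2/(1-\delta^2)\le2\delta^2$. Since $(e+e')^TX(e+e')\ge0$, we have

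$$
\mu\le e'^TXe'\le2\delta^2\lambda_{\max}(X)\le2\delta^2(\operatorname{tr}X+d\mu).
$$

Hence $\mu\le4\delta^2\operatorname{tr}X$. □

Nonnegativity on $E_w$ is one LMI of order $k$. Taking $4\delta^2=\epsilon$ proves Theorem 2.2(ii).

*Proof of Theorem 2.1(ii) and (iii)* Introduce a symmetric matrix $\Xi$ and put $X=\begin{pmatrix}1&\xi^T\\ \xi&\Xi\end{pmatrix}$. Impose

$$
g^T\Xi g\le y_g\ \ (g\in G),\qquad\sum_gy_g\le2r+1,\qquad z=-\sum_{i=1}^r\Xi_{ii}.\tag{4}
$$

Every point $(x,x^TQ_rx)$ with $x\in\mathcal F_r$ satisfies (4) with $\Xi=\xi\xi^T$, and then $X\succeq0$. Also, (4) implies $\operatorname{tr}\Xi\le1$.

Fix $q=(q_\xi,(q_g)_{g\in G})$ with $\|q\|_\infty\le1$, and let $\mu=\max\{0,-\min_gq_g\}$. Minimizing over $y$ shows that $f^*(q)$ is the minimum over the unit ball of

$$
\Phi(\xi)=-\sum_{i=1}^r\xi_i^2+q_\xi^T\xi+\sum_g(q_g+\mu)(g^T\xi)^2-\mu(2r+1).
$$

By the S-lemma [2], there are $\lambda\ge0$ and $Y\succeq0$ such that

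$$
\Phi(\xi)-f^*(q)=\lambda(1-\|\xi\|^2)+(1,\xi^T)\,Y\,(1,\xi^T)^T\qquad\text{for all }\xi .
$$

Setting $\xi=0$ gives $\lambda\le C$, and hence $\operatorname{tr}Y\le C$. Replace $\xi\xi^T$ by $\Xi$ in this identity. Since $q_g+\mu\ge0$, every solution of (4) satisfies

$$
z+q^Tx-f^*(q)\ \ge\ \lambda(1-\operatorname{tr}\Xi)+\langle Y,X\rangle\ \ge\ \langle Y,X\rangle .
$$

Adding the constraint $X\succeq0$ proves (iii). Adding instead the LMIs of Lemma 2.1 gives $\langle Y,X\rangle\ge-C\delta^2$, which proves (ii). □

## 3 A new incidence inequality

In this section, we compare two counts of pairs formed by a point and a hyperplane: the pairs at distance at most $S$, and the pairs at bounded distance. For nonnegative product weights, we show that the second count controls the first up to a small error.

Let $N=2^\ell$ and $L=\ell+1$. A *point* is $P=(t,h)\in[0,N)^r\times\mathbb R$, and a *hyperplane* is $H=(a,b)\in[0,1)^r\times\mathbb R$. Their signed vertical distance is

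$$
\Delta(P,H)=h-b-a^Tt .
$$

### 3.1 Two technical lemmas

Write $\nabla f(z)=f(z+1)-f(z)$. Let $\Lambda=r(6r)^{r-1}$ and $c_0=1/(6\Lambda)$.

**Definition 3.1** Let $S\ge r$ be an integer, let $W$ be a set of $3S$ consecutive integers, and let $f:\mathbb Z\to[0,\infty)$. Put $f(W)=\sum_{i\in W}f(i)$. We call $f$ *regular on $W$* if $f(i)\ge c_0f(W)/S$ for at least $2S$ indices $i\in W$.

**Lemma 3.1** *If $f$ is not regular on $W$, then*

$$
f(W)^2\le CS^{2r+2}\sum_{i\in W}|\nabla^rf(i)|^2 .
$$

*Proof* Let $D=\max_{i\in W}|\nabla^rf(i)|$. Let $\pi$ be the polynomial of degree less than $r$ that agrees with $f$ at the first $r$ elements of $W$. Summing the identity $\nabla^r(f-\pi)=\nabla^rf$ a total of $r$ times gives $|f-\pi|\le(3S)^rD$ on $W$.

More than $S$ indices in $W$ satisfy $f(i)<c_0f(W)/S$. Choose $r$ of them at mutual distance at least $\lfloor S/r\rfloor\ge S/(2r)$. Each Lagrange basis polynomial for these nodes is bounded on $W$ by $(6r)^{r-1}$. Therefore

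$$
\max_W|\pi|\le\Lambda\big(c_0f(W)/S+(3S)^rD\big).
$$

Summing $f\le|\pi|+(3S)^rD$ over $W$ yields $f(W)\le f(W)/2+(\Lambda+1)(3S)^{r+1}D$. The lemma follows. □

The next lemma is a form of the Plancherel theorem for the Radon transform.

**Lemma 3.2** *Let $w$ be a bounded measurable function on $\mathbb R^r\times\mathbb R$ with bounded support. Put*

$$
F_w(a,z)=\int_{\mathbb R^r}\int_0^1w(t,\ z+y+a^Tt)\,dy\,dt .
$$

*Then $\int_{\mathbb R^r}\int_{\mathbb R}|\nabla^rF_w(a,z)|^2\,dz\,da\le C\|w\|_2^2$, where $\nabla$ acts on $z$.*

*Proof* The Fourier transform of $F_w(a,\cdot)$ at $\omega$ equals $\hat w(-\omega a,\omega)\int_0^1e^{\mathrm i\omega y}dy$. Apply Plancherel's theorem in $z$ and substitute $\tau=-\omega a$. The integral in the lemma is then at most

$$
C\int_{\mathbb R}\int_{\mathbb R^r}\frac{|e^{\mathrm i\omega}-1|^{2r}}{|\omega|^r}\,|\hat w(\tau,\omega)|^2\,d\tau\,d\omega .
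$$

The fraction is at most $2^r$, so a second application of Plancherel's theorem finishes the proof. □

### 3.2 The inequality

Let $u$ be a function on points and $v$ a function on hyperplanes. Assume that both are nonnegative, bounded and measurable, with bounded support. Using Lebesgue measure, define

$$
I_S(u,v)=\iint_{|\Delta(P,H)|\le S}u(P)v(H)\,dP\,dH .
$$

**Theorem 3.1** *For every integer $S\ge r+2$,*

$$
I_S(u,v)\ \le\ CLS\,I_{r+2}(u,v)+CLS^{2r+2}\,\|u\|_2\|v\|_2 .
$$

*Proof* We cover the pairs by boxes of $L$ different shapes. In each box, $\Delta$ is nearly the difference between a height of the point and a height of the hyperplane.

*Step 1: heights.* For $j=0,\dots,\ell$, put $\rho_j=2^{\ell-j}$. At *level $j$*, divide $[0,N)^r$ into dyadic cubes $T$ of side $\rho_j$, and divide $[0,1)^r$ into dyadic cubes $A$ of side $1/\rho_j$. For each pair $(T,A)$ of this level we shall choose $a_0\in A$, $t_0\in T$ and $z_0,z_1\in[0,1)$. Given these, define

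$$
\phi(P)=h-a_0^Tt-z_0,\qquad\psi(H)=b+(a-a_0)^Tt_0-z_1 .
$$

Then $\Delta=\phi-\psi-(a-a_0)^T(t-t_0)+z_0-z_1$. Consequently,

$$
\big|\Delta-(\lfloor\phi\rfloor-\lfloor\psi\rfloor)\big|\le r+2\qquad\text{if }t\in T,\ a\in A.\tag{5}
$$

Let $f_{T,A}(i)$ be the integral of $u$ over $\{t\in T,\ \lfloor\phi\rfloor=i\}$. Let $g_{T,A}(i)$ be the integral of $v$ over $\{a\in A,\ \lfloor\psi\rfloor=i\}$. In the notation of Lemma 3.2,

$$
f_{T,A}(i)=F_{u1_T}(a_0,\ z_0+i),\qquad g_{T,A}(i)=F_{v1_A}(-t_0,\ z_1+a_0^Tt_0+i).
$$

First choose $(a_0,z_0)$ so that $\sum_i|\nabla^rf_{T,A}(i)|^2$ does not exceed its average over $A\times[0,1)$. This average is $\rho_j^r\int_A\int_{\mathbb R}|\nabla^rF_{u1_T}|^2$. Then choose $(t_0,z_1)$ so that $\sum_i|\nabla^rg_{T,A}(i)|^2$ does not exceed its average over $T\times[0,1)$. This average is $\rho_j^{-r}\int_{-T}\int_{\mathbb R}|\nabla^rF_{v1_A}|^2$. Summing over the pairs of level $j$ and using Lemma 3.2, we get

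$$
\sum_{T,A,i}|\nabla^rf_{T,A}(i)|^2\le C\rho_j^r\|u\|_2^2,\qquad\sum_{T,A,i}|\nabla^rg_{T,A}(i)|^2\le C\rho_j^{-r}\|v\|_2^2 .\tag{6}
$$

*Step 2: boxes.* A *window* is a set $W=\{iS,\dots,(i+3)S-1\}$ with $i\in\mathbb Z$. Each integer lies in three windows. A *box* of level $j$ is a triple $B=(T,A,W)$, where $(T,A)$ has level $j$. It *contains* the pair $(P,H)$ if $t\in T$, $a\in A$ and $\lfloor\phi(P)\rfloor,\lfloor\psi(H)\rfloor\in W$. By (5), every pair with $|\Delta|\le S$ is contained in some box of each level.

Put $u(B)=f_{T,A}(W)$ and $v(B)=g_{T,A}(W)$. Call $B$ *$u$-regular* if $f_{T,A}$ is regular on $W$, and *$v$-regular* if $g_{T,A}$ is regular on $W$. By Lemma 3.1 and (6), the boxes of level $j$ satisfy

$$
\begin{aligned}
\sum_{B\text{ not }u\text{-regular}}u(B)^2&\le CS^{2r+2}\rho_j^{r}\,\|u\|_2^2,\\
\sum_{B\text{ not }v\text{-regular}}v(B)^2&\le CS^{2r+2}\rho_j^{-r}\,\|v\|_2^2 .
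\end{aligned}\tag{7}
$$

Consider a pair with $|\Delta|\le S$, and boxes $B_0,\dots,B_\ell$ of levels $0,\dots,\ell$ that contain it. At least one of the following holds:

(a) some $B_j$ is both $u$-regular and $v$-regular;

(b) $B_0$ is not $u$-regular;

(c) $B_\ell$ is not $v$-regular;

(d) for some $j<\ell$, the box $B_j$ is not $v$-regular and $B_{j+1}$ is not $u$-regular.

Indeed, if (b) fails, take the largest $j$ for which $B_j$ is $u$-regular. Then (a), (c) or (d) holds for this $j$.

*Step 3: the four contributions.* We bound the integral of $uv$ over the pairs in each case.

Case (a). If $B$ is regular in both senses, then both lower bounds of Definition 3.1 hold at $S$ or more common indices. Hence

$$
u(B)v(B)\le c_0^{-2}S\sum_{i\in W}f_{T,A}(i)\,g_{T,A}(i).
$$

By (5), the pairs counted on the right have $|\Delta|\le r+2$. Each pair is counted at most three times per level. The total contribution is at most $CLS\,I_{r+2}(u,v)$.

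Case (b). At level $0$ there is only one cube $T$. Each $v(B)$ is an integral over a set of measure $3SN^{-r}$, and these sets cover each hyperplane three times. Thus $\sum_Bv(B)^2\le9SN^{-r}\|v\|_2^2$. By (7) with $\rho_0=N$ and the Cauchy–Schwarz inequality, the contribution is at most $CS^{2r+2}\|u\|_2\|v\|_2$.

Case (c). At level $\ell$ there is only one cube $A$, and in the same way $\sum_Bu(B)^2\le9S\|u\|_2^2$. Using (7) with $\rho_\ell=1$ gives the same bound as in case (b).

Case (d). Call a box $B=(T,A,W)$ of level $j$ and a box $B'=(T',A',W')$ of level $j+1$ *neighbors* if they contain a common pair. In that event $T'\subset T$ and $A\subset A'$. The reference slopes of both boxes lie in $A'$, so the difference of their functions $\phi$ varies by at most $r$ as $t$ ranges over $T'$. Given one of the boxes, there are therefore $2^r$ choices for the cubes of the other, and a bounded number of choices for its window. So every box has at most $C$ neighbors.

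The integral of $uv$ over the pairs contained in both $B$ and $B'$ is at most $u(B')v(B)$. By (7) and the Cauchy–Schwarz inequality, the contribution for a given $j$ is at most

$$
CS^{2r+2}(\rho_{j+1}/\rho_j)^{r/2}\|u\|_2\|v\|_2\le CS^{2r+2}\|u\|_2\|v\|_2 .
$$

Summing over $j$ and adding the four cases completes the proof. □

We next pass to finite matrices. From now on, points and hyperplanes range over

$$
\begin{aligned}
\mathcal P&=\{0,\dots,N-1\}^r\times\{0,\dots,(r+2)N-1\},\\
\mathcal H&=\{0,1/N,\dots,(N-1)/N\}^r\times\{0,\dots,N-1\}.
\end{aligned}
$$

The symbols $\mathbb E$ and $\mathbb P$ refer to the uniform distributions on these sets. For an entrywise nonnegative matrix $M$ indexed by $\mathcal P\times\mathcal H$, define

$$
J_S(M)=\mathbb E\big[M\cdot1_{|\Delta|\le S}\big],\qquad
\nu(M)=\inf\Big\{\sum_i(\mathbb Eu_i^2)^{1/2}(\mathbb Ev_i^2)^{1/2}:\ M=\sum_iu_iv_i^T,\ \ u_i,v_i\ge0\Big\}.
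$$

Up to normalization, $\nu$ is the nonnegative nuclear norm of [11]. It is subadditive and positively homogeneous.

**Corollary 3.1** *For every nonnegative matrix $M$ and every integer $S\ge1$,*

$$
J_S(M)\ \le\ CLS\,J_{3r+3}(M)+CLS^{2r+2}N^{-r/2-1}\,\nu(M).
$$

*Proof* Since $J_S$ is linear, it suffices to treat $M=uv^T$, with $\nu(M)$ replaced by $(\mathbb Eu^2\,\mathbb Ev^2)^{1/2}$. Extend $u$ to be constant on each cell $P+[0,1)^{r+1}$, and $v$ to be constant on each cell $H+[0,1/N)^r\times[0,1)$. Set both to zero elsewhere. Moving within a pair of cells changes $\Delta$ from its value at $(P,H)$ by at most $2r+1$.

Let $\Omega=|\mathcal P||\mathcal H|N^{-r}=(r+2)N^{r+2}$. Then

$$
\Omega J_S(M)\le I_{S+2r+1}(u,v),\qquad I_{r+2}(u,v)\le\Omega J_{3r+3}(M),\qquad\|u\|_2^2\|v\|_2^2=\Omega\,\mathbb Eu^2\,\mathbb Ev^2 .
$$

Apply Theorem 3.1 with $S+2r+1$ in place of $S$, and divide by $\Omega$. □

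## 4 A lower bound for sums of squares of low-rank matrices

In this section, we show that the matrix $\Delta^2$ is not close to a short sum of squares of matrices of rank less than $r+2$. Squares of matrices and inequalities between matrices are understood entrywise. We fix an integer $p$ with $0\le p<r$ and use the convention $0^0=1$.

### 4.1 Minorants of small norm

We first separate the large entries of a low-rank matrix from its small entries. Put $\kappa=1/300$.

**Lemma 4.1** *Let $\mathcal P'\subset\mathcal P$, $\mathcal H'\subset\mathcal H$ and $0<\zeta\le1$. Let $\alpha:\mathcal P'\to\mathbb R^{p+2}$ and $\beta:\mathcal H'\to\mathbb R^{p+2}$ satisfy $1/2\le\|\alpha\|\le1$ and $\|\beta\|\le1$. Then there is a $0$–$1$ matrix $D$, supported on $\mathcal P'\times\mathcal H'$, such that*

(i) *$D(P,H)=1$ whenever $|\alpha(P)^T\beta(H)|\ge\zeta$;*

(ii) *$D(P,H)=0$ whenever $|\alpha(P)^T\beta(H)|<\kappa\zeta$;*

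(iii) *$\nu(D)\le C\zeta^{-p/2}\log(2/\zeta)\,\big(\mathbb P(\mathcal P')\,\mathbb P(\mathcal H')\big)^{1/2}$.*

*Proof* Take the planes spanned by the first unit vector and one element of a $\kappa\zeta$-net of the unit sphere in the other $p+1$ coordinates. There are at most $C\zeta^{-p}$ of them. Each $\alpha(P)$ is within $\kappa\zeta$ of one such plane $E$. Partition $\mathcal P'$ into sets $\mathcal P_E$ accordingly.

Fix $E$, and let $\alpha'$ and $\beta'$ be the projections of $\alpha$ and $\beta$ onto $E$. On $\mathcal P_E\times\mathcal H'$ we have $\|\alpha'\|\ge1/4$ and $|\alpha'^T\beta'-\alpha^T\beta|\le\kappa\zeta$. Where $\|\beta'\|<\zeta/2$, we have $|\alpha^T\beta|<\zeta$ and we set $D=0$. Split the remaining columns into at most $C\log(2/\zeta)$ classes $\sigma/2<\|\beta'\|\le\sigma$, where $\sigma\in[\zeta/2,1]$ is a power of two.

Fix one class. Represent the line spanned by $\alpha'(P)$, and the line in $E$ orthogonal to $\beta'(H)$, as points of the circle $\mathbb R/\pi\mathbb Z$. If their distance is $\vartheta\in[0,\pi/2]$, then $|\alpha'^T\beta'|=\|\alpha'\|\|\beta'\|\sin\vartheta$. Hence

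$$
\sigma\vartheta/(4\pi)\le|\alpha'^T\beta'|\le\sigma\vartheta .
$$

Cut the circle into $\lceil5\pi\sigma/\zeta\rceil\ge8$ equal arcs. Their length is between $\zeta/(10\sigma)$ and $\zeta/(5\sigma)$. Set $D(P,H)=1$ exactly when the arcs of $P$ and $H$ are distinct and not adjacent.

If $|\alpha^T\beta|\ge\zeta$, then $\vartheta\ge\zeta/(2\sigma)$, which exceeds two arc lengths. This gives (i). If $D(P,H)=1$, then $\vartheta\ge\zeta/(10\sigma)$, and so $|\alpha^T\beta|\ge\zeta/(40\pi)-\kappa\zeta\ge\kappa\zeta$. This gives (ii).

Now color the arcs red or blue, independently and uniformly. Let $u$ indicate the rows of $\mathcal P_E$ whose arc is red. Let $v$ indicate the columns of the class whose arc and both adjacent arcs are blue. The present block of $D$ is $16$ times the average of $uv^T$ over all colorings. Its value of $\nu$ is therefore at most $16(\mathbb P(\mathcal P_E)\mathbb P(\mathcal H'))^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_E\mathbb P(\mathcal P_E)^{1/2}\le C\zeta^{-p/2}\mathbb P(\mathcal P')^{1/2}$. Summing over classes and planes gives (iii). □

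**Lemma 4.2** *Let $Z$ be a real matrix on $\mathcal P\times\mathcal H$ of rank at most $p+2$, with $|Z|\le(r+3)N$. Let $N^{-r}\le\eta\le1\le\theta\le N^2$. Then there is a matrix $M$ with $0\le M\le Z^2$ such that*

$$
M\ge c\,(Z^2-\eta)\quad\text{wherever }Z^2\le\theta,
$$

*and*

$$
\nu(M)\le CL^4\,\theta\,\max\{1,\eta^{1-p/4}\}\,\big(\mathbb E|Z|^p\big)^{1/2}.
$$

*Proof* View the column space of $Z$ as a space of functions on $\mathcal P$, with the norm of $L^{\max\{p,1\}}$ for the uniform distribution. By Auerbach's lemma, this space has a basis of unit vectors in which every coefficient of a vector is bounded by the norm of that vector. Expand the columns in this basis and pad with zeros. We obtain $Z(P,H)=\alpha(P)^T\beta(H)$ with $\alpha,\beta\in\mathbb R^{p+2}$ and

$$
\|\alpha(P)\|\le C|\mathcal P|,\qquad\|\beta(H)\|\le CN,\qquad\mathbb E\|\alpha\|^p\ \mathbb E\|\beta\|^p\le C\,\mathbb E|Z|^p .\tag{8}
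$$

In rows with $\|\alpha\|<\sqrt\eta/(CN)$, and in columns with $\|\beta\|<\sqrt\eta/(C|\mathcal P|)$, we have $Z^2<\eta$. We set $M=0$ there. The other rows fall into at most $CL$ classes $\mathcal P_i$, on which $2^{i-1}<\|\alpha\|\le2^i$. The other columns fall into at most $CL$ classes $\mathcal H_j$, on which $2^{j-1}<\|\beta\|\le2^j$.

Consider a pair $(i,j)$ and a power of two $\tau$ with $\sqrt\eta/2<\tau\le\min\{\sqrt\theta,2^{i+j}\}$. Apply Lemma 4.1 on $\mathcal P_i\times\mathcal H_j$ to the vectors $2^{-i}\alpha$ and $2^{-j}\beta$, with $\zeta=\tau2^{-i-j}$. Call the resulting matrix $D_{ij\tau}$, and put

$$
M=\frac{\kappa^2}{2}\sum_{i,j,\tau}\tau^2D_{ij\tau}.
$$

At a given entry, only values $\tau\le|Z|/\kappa$ contribute. Their squares sum to at most $4Z^2/(3\kappa^2)$, so $M\le Z^2$. If $\eta\le Z^2\le\theta$, then the value $\tau\in(|Z|/2,|Z|]$ contributes, so $M\ge\kappa^2Z^2/8$. If $Z^2<\eta$, the required lower bound is trivial.

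There are at most $CL^3$ triples $(i,j,\tau)$, and $\log(2/\zeta)\le CL$ for each of them. By Lemma 4.1(iii) and (8),

$$
\tau^2\nu(D_{ij\tau})\le CL\,\tau^{2-p/2}\big(2^{ip}\,\mathbb P(\mathcal P_i)\,2^{jp}\,\mathbb P(\mathcal H_j)\big)^{1/2}\le CL\,\tau^{2-p/2}\big(\mathbb E|Z|^p\big)^{1/2}.
$$

Finally, $\tau^{2-p/2}\le\theta$ if $p\le4$, and $\tau^{2-p/2}\le C\eta^{1-p/4}$ if $p>4$. This completes the proof. □

### 4.2 The matrix lower bound

Put $\chi(p)=\max\{4-p,\ 2,\ p-2\}$.

**Theorem 4.1** *Let $N$ be a large power of two. Suppose that $Z_1,\dots,Z_m$ are real matrices on $\mathcal P\times\mathcal H$, each of rank at most $p+2$, such that*

$$
\Delta^2\le\sum_{i=1}^mZ_i^2\le\Delta^2+1.\tag{9}
$$

*Then $m\ge N^{2(r-p)/\chi(p)}/L^C$.*

*Proof* Since $2(r-p)/\chi(p)\le r$, we may assume $m\le N^r$. From $|\Delta|\le(r+2)N$ we get $|Z_i|\le(r+3)N$.

Let $S=\lceil C_1\sqrt L\rceil$, where the constant $C_1\ge4$ is fixed below. For large $N$ we have $S<N$. Apply Lemma 4.2 to each $Z_i$ with $\eta=1/m$ and $\theta=S^2+1$, and let $M$ be the sum of the resulting matrices. Where $|\Delta|\le S$, every $Z_i^2$ is at most $\theta$. Hence

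$$
M\le\Delta^2+1\ \text{ everywhere},\qquad M\ge c(\Delta^2-1)\ \text{ where }|\Delta|\le S.
$$

We first bound $\nu(M)$ from below. For every $(t,a,b)$, at least $S/4$ of the $(r+2)N$ values of $h$ satisfy $S/2\le\Delta\le S$. Thus $J_S(M)\ge cS^3/N$. At most $6r+7$ values of $h$ satisfy $|\Delta|\le3r+3$, so $J_{3r+3}(M)\le C/N$. Corollary 3.1 now gives

$$
cS^3\le CLS+CLS^{2r+2}N^{-r/2}\nu(M).
$$

The constants here do not depend on $C_1$. Fix $C_1$ so large that the first term on the right is at most half of the left side. Then

$$
\nu(M)\ge N^{r/2}/L^C.\tag{10}
$$

We next bound $\nu(M)$ from above. By (9) and Hölder's inequality, $\sum_i|Z_i|^p\le CN^p\max\{1,m^{1-p/2}\}$ at every entry. Lemma 4.2 and the Cauchy–Schwarz inequality give

$$
\nu(M)\le L^C\max\{1,m^{p/4-1}\}\ m^{1/2}\Big(\mathbb E\sum_i|Z_i|^p\Big)^{1/2}\le L^CN^{p/2}m^{\chi(p)/4}.\tag{11}
$$

Comparing (10) with (11) proves the theorem. □

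A matrix of rank at most $k$ also has rank at most $p+2$ for every $p\ge k-2$. For $1\le k\le r+1$, the maximum of $(r-p)/\chi(p)$ over the integers $p$ with $\max\{k-2,0\}\le p<r$ equals $\gamma(r,k)$. We thus obtain the following.

**Corollary 4.1** *Let $N$ be a large power of two. If (9) holds with matrices of rank at most $k\le r+1$, then $m\ge N^{2\gamma(r,k)}/L^C$.*

## 5 Lower bounds for relaxations

In this section, we deduce the lower bounds of Sect. 2.2. We need the following form of the factorization theorem of [13,24].

**Lemma 5.1** *Let $\mathcal R$ be an $(m,k)$-set. Let $x_P$, $P\in\mathcal P$, be points of $\mathcal R$, and let $\lambda_H$, $H\in\mathcal H$, be affine functions that are nonnegative on $\mathcal R$. Then the matrix $(\lambda_H(x_P))$ is a sum of at most $(k^2+1)m$ entrywise squares of matrices of rank at most $k$.*

*Proof* Assign each $P$ to a piece that contains $x_P$. We treat each piece separately and set the rows assigned to other pieces to zero.

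Write the LMIs of a nonempty piece as $X_i(x,w)\succeq0$, where $w$ denotes the auxiliary variables. At a relative interior point of the feasible set, each $X_i$ has a range $E_i$ that contains its range at every feasible point. Add the linear equations stating that the range of $X_i$ lies in $E_i$, and restrict $X_i$ to $E_i$. The feasible set is unchanged, and the system is now strictly feasible.

By the conic duality theorem [2], for each $H$ there are a number $c_H\ge0$ and matrices $Y_i(H)\succeq0$ such that, on the feasible set,

$$
\lambda_H(x)=c_H+\sum_i\langle X_i(x,w),Y_i(H)\rangle .
$$

Choose a feasible $(x_P,w_P)$ for each $P$ assigned to the piece. Write

$$
X_i(x_P,w_P)=\sum_{j=1}^k\alpha_{ij}(P)\alpha_{ij}(P)^T,\qquad Y_i(H)=\sum_{j=1}^k\beta_{ij}(H)\beta_{ij}(H)^T .
$$

Then $\lambda_H(x_P)=c_H+\sum_{i,j,j'}(\alpha_{ij}(P)^T\beta_{ij'}(H))^2$. The term $c_H$ is the square of a matrix of rank at most one. There are at most $m$ pieces and at most $m$ LMIs in total, which gives the stated count. □

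*Proof of Theorem 2.1(i)* Put $\delta=1/(5r^2N)$, where $N$ is the largest power of two for which $4\epsilon\le\delta^2$. Then $c\epsilon^{-1/2}\le N\le C\epsilon^{-1/2}$. For $P=(t,h)\in\mathcal P$ and $H=(a,b)\in\mathcal H$, define

$$
\xi_P=\delta\,(h,\ 2rt),\qquad n_H=(1,\ -a/(2r)).
$$

These vectors lie in $\mathbb R^{r+1}$ and satisfy

$$
\|\xi_P\|\le\delta N(r+2+2r^2)\le1,\qquad n_H^T\xi_P-\delta b=\delta\,\Delta(P,H).\tag{12}
$$

Let $x_P\in\mathcal F_r$ have components $\xi_P$ and $y_g=(g^T\xi_P)^2$.

Consider the matrix $\Gamma=n_Hn_H^T+\operatorname{diag}(0,1,\dots,1)$. Since $\|a/(2r)\|_1\le1/2$, it is diagonally dominant. Hence $\Gamma=\sum_{g\in G}q_g\,gg^T$, where

$$
q_{e_i\pm e_j}=\max\{\pm\Gamma_{ij},0\},\qquad q_{e_i}=\Gamma_{ii}-\sum_{j\ne i}|\Gamma_{ij}| .
$$

All these coefficients lie in $[0,1]$. Put $q_H=(-2\delta b\,n_H,\ (q_g)_{g\in G})$, so that $\|q_H\|_\infty\le1$. For every $x\in\mathcal F_r$,

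$$
x^TQ_rx+q_H^Tx+\delta^2b^2\ \ge\ \xi^T\Gamma\xi-\sum_{i=1}^r\xi_i^2-2\delta b\,n_H^T\xi+\delta^2b^2=(n_H^T\xi-\delta b)^2 ,
$$

with equality at each $x_P$. In particular, $f^*(q_H)\ge-\delta^2b^2$.

Now let $\mathcal R$ be an $\epsilon$-accurate relaxation that is an $(m,k)$-set. The affine function

$$
\lambda_H(x,z)=\delta^{-2}\big(z+q_H^Tx+\delta^2b^2+\epsilon\big)
$$

is nonnegative on $\mathcal R$. By (12), its value at $(x_P,x_P^TQ_rx_P)\in\mathcal R$ is $\Delta(P,H)^2+\epsilon/\delta^2$. Lemma 5.1 therefore gives (9) with at most $(k^2+1)m$ matrices of rank at most $k$. Corollary 4.1 yields (3). □

*Proof of Theorem 2.2(i)* Keep the notation of the preceding proof. Put $\bar\xi_P=(1,\xi_P)$ and $\bar n_H=(-\delta b,n_H)$. Both vectors lie in $\mathbb R^d$ and have squared norm at most $2$.

An $\epsilon$-approximation $\mathcal R$ contains $X_P=\bar\xi_P\bar\xi_P^T/\|\bar\xi_P\|^2$. The affine function $\lambda_H(X)=\bar n_H^TX\bar n_H+\epsilon\|\bar n_H\|^2$ is nonnegative on $\mathcal R$. By (12),

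$$
\delta^{-2}\|\bar\xi_P\|^2\,\lambda_H(X_P)=\Delta(P,H)^2+\epsilon\delta^{-2}\|\bar\xi_P\|^2\|\bar n_H\|^2 ,
$$

and the last term lies in $[0,1]$. Multiplying rows by positive numbers preserves the form of the decomposition in Lemma 5.1. Corollary 4.1 again yields (3). □

*Proof of Theorem 2.3* Let $N$ be the largest power of two with $(r+2)N\le K$. Then $\mathcal P\subset\{0,\dots,K-1\}^s$. For each $H$, the function $\Delta(\xi,H)^2$ is an affine function of $(\xi,\xi\xi^T)$. This affine function is nonnegative at the vertices of $\Pi_{s,K}$, and hence on all of $\Pi_{s,K}$. Lemma 5.1 and Corollary 4.1 give $m\ge K^{2\gamma(r,2)}/\log^CK$. Since $2\gamma(r,2)=\max\{(s-1)/2,\ s-3\}$, the proof is complete. □

## 6 Conclusions

We have studied relaxations of quadratic programs with $r$ negative eigenvalues that serve all linear terms at once. Among those built from linear, convex quadratic and second-order cone constraints, the best worst-case exponent of $1/\epsilon$ lies between $\max\{r/4,\ r/2-1\}$ and $r/2$. The partition of [18] is thus within one of the optimal exponent, and polylogarithmic size is impossible even for $r=1$. For the semidefinite cone, the impossibility of exact representations [1,9] extends to polynomial lower bounds for approximations, with the exact exponent for blocks of order four, five and six.

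Several questions remain. For second-order cone approximations of $\mathbb S^3_+$, the exponent lies between $1/4$ and $1/2$, and we do not know its value. For blocks of order $k\ge7$, our lower bound does not reach $(d-k)/2$; the loss comes from the factor $\eta^{1-p/4}$ in Lemma 4.2. It would also be interesting to know how small a relaxation of $(\mathcal F_r,Q_r)$ can be when exponential or power cones are allowed.
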